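# A short convergence proof for the multiobjective gradient descent method in fuzzy optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagalo, Compaoré and Dalie showed that every accumulation point of their steepest descent method for unconstrained fuzzy multiobjective problems is Pareto critical. We give a short, self-contained proof of this theorem. The objectives are assumed to have continuous partial gH-derivatives, the method runs at a fixed α-level, and strict inequality of intervals means strict inequality of both endpoints. No convexity or Lipschitz condition is imposed. One comparison in the direction subproblem shows that the line search terminates and that, near a noncritical point, each iteration lowers the objectives by a fixed amount. The proof needs no upper bound on the directions, no continuity of the solution or value of the subproblem, and no subsequence of directions or step sizes.

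**2020 AMS Classification:** 90C29, 90C30, 90C70

**Keywords:** Fuzzy multiobjective optimization, Gradient descent method, Armijo rule, Pareto critical point.

## 1. Introduction

A multiobjective descent method moves along a direction that improves all the objectives at once. Its basic guarantee is that the iterates can accumulate only where no such direction exists to first order. Fliege and Svaiter [2] proved this for steepest descent with real objectives, and Bento, Ferreira and Oliveira [1] extended their result to Riemannian manifolds.

Mondal and Ghosh [5] adapted the method to interval-valued objectives by means of the generalized Hukuhara (gH) gradient. Nagalo, Compaoré and Dalie [7] then treated fuzzy objectives, and their main result is the convergence theorem [7, Theorem 5.1]. The proofs in [1, 7] follow the scheme of [2]. They first establish regularity properties of the direction subproblem and then distinguish whether the step sizes tend to zero. If they do, a limit is taken in the rejected Armijo inequalities along subsequences. For interval objectives, Jayswal and Sunidhi [4] obtain a uniform lower bound on the step sizes, but they assume Lipschitz gradients.

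We prove the theorem of [7], with no added hypothesis, in three steps:

(i) continuity of the partial gH-derivatives gives a first-order upper estimate (Lemma 4.1);

(ii) comparing the direction with one fixed vector gives a uniform decrease near each noncritical point (Proposition 4.2);

(iii) a monotone sequence of values cannot undergo this decrease infinitely often and remain bounded below (Theorem 5.1).

Step (iii) is Polak's convergence principle [9]. Step (i) adapts the textbook proof that continuous partial derivatives imply differentiability, with Dini derivatives in place of derivatives. Measuring a trial step by the distance travelled is also classical [8, Section 14.2], and it appears in the multiobjective method of [3]. The test vector in (ii) is the usual one [1, Lemma 4]. Our contribution is to keep the quadratic term in that comparison. The resulting inequality (4.4) controls full and shortened steps together, and it replaces the regularity theory of the subproblem.

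Sections 2 and 3 fix the notation and the problem. Section 4 describes the method and proves (i) and (ii), and Section 5 proves the theorem. Section 6 compares the proofs and explains our conventions. Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^m$, $e_1,\dots,e_m$ for its standard basis, and $\mathfrak F$ for the set of fuzzy numbers. The α-cuts of a fuzzy number are nonempty compact intervals that shrink as $\alpha\in[0,1]$ increases. The 0-cut is the closure of the support. Sums $\oplus$ and scalar multiples $\odot$ are computed cut by cut, and convergence in $\mathfrak F$ means convergence of the endpoints of the cuts, uniformly in α.

**Definition 2.1.** ([10]) For intervals $U=[u^L,u^R]$ and $V=[v^L,v^R]$, we write $U\preceq V$ if $u^L\le v^L$ and $u^R\le v^R$, and $U\prec V$ if both inequalities are strict. The gH-difference $U\ominus_{gH}V$ is the interval whose endpoints are $u^L-v^L$ and $u^R-v^R$, in increasing order. The gH-difference of two fuzzy numbers, when it exists, is computed cut by cut.

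**Definition 2.2.** A function $\tilde{\mathcal H}:\mathbb R^m\to\mathfrak F$ is *gH-continuously differentiable* if the partial gH-derivatives
$$
D^j_{gH}\tilde{\mathcal H}(x)=\lim_{t\to0}\frac1t\odot\bigl(\tilde{\mathcal H}(x+te_j)\ominus_{gH}\tilde{\mathcal H}(x)\bigr),\qquad j=1,\dots,m,
$$
exist in $\mathfrak F$ and are continuous in $x$. They are the components of $\nabla_{gH}\tilde{\mathcal H}(x)$.

Some authors also require a first-order expansion of $\tilde{\mathcal H}$. We do not need it, so our result covers that definition too.

## 3. Fuzzy multiobjective optimization problem

Let $\tilde{\mathcal H}_1,\dots,\tilde{\mathcal H}_n$ be gH-continuously differentiable, and consider
$$
\min_{x\in\mathbb R^m}\ \bigl(\tilde{\mathcal H}_1(x),\dots,\tilde{\mathcal H}_n(x)\bigr).\tag{3.1}
$$
Fix $\alpha\in[0,1]$ and write
$$
\tilde{\mathcal H}_i^\alpha(x)=[f_i^L(x),f_i^R(x)],\qquad \bigl[D^j_{gH}\tilde{\mathcal H}_i(x)\bigr]^\alpha=[a_{ij}(x),b_{ij}(x)].
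$$
The functions $a_{ij}$ and $b_{ij}$ are continuous. The difference quotients of $f_i^L$ and $f_i^R$ are, in some order, the endpoints of the α-cut of the quotient in Definition 2.2. Hence, for $f\in\{f_i^L,f_i^R\}$ and every $z$,
$$
a_{ij}(z)\le\liminf_{t\to0}\frac{f(z+te_j)-f(z)}{t}\le\limsup_{t\to0}\frac{f(z+te_j)-f(z)}{t}\le b_{ij}(z).\tag{3.2}
$$

The right endpoint of the interval $[\nabla_{gH}\tilde{\mathcal H}_i(x)^T]^\alpha\odot v$ is
$$
h_i(x,v)=\sum_{j=1}^m\max\{a_{ij}(x)v_j,\ b_{ij}(x)v_j\}.
$$
This function is continuous, and $h_i(x,sv)=s\,h_i(x,v)$ for $s\ge0$. The interval is $\prec[0,0]$ exactly when $h_i(x,v)<0$.

**Definition 3.1.** A point $x$ is *critical at level* α if no $v\in\mathbb R^m$ satisfies $h_i(x,v)<0$ for all $i$. Following [7, Definition 3.4], it is *Pareto critical* if no $v$ satisfies $[\nabla_{gH}\tilde{\mathcal H}_i(x)^T]^\beta\odot v\prec[0,0]$ for all $i$ and all $\beta\in[0,1)$.

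**Remark 3.2.** Since the cuts are nested, a vector $v$ that satisfies these inequalities at $\beta=0$ satisfies them at level α. Thus a point that is critical at level α is Pareto critical.

## 4. Gradient descent method for fuzzy multiobjective optimization

### 4.1. Descent direction

The direction $\vartheta(x)$ is a solution of
$$
\min_{v\in\mathbb R^m}\ \Bigl(\max_{i}h_i(x,v)+\tfrac12\|v\|^2\Bigr),\tag{4.1}
$$
which is problem (4.6) of [7]. A solution exists because the function minimized is continuous and tends to $+\infty$ with $\|v\|$. Comparison with $v=0$ gives $h_i(x,\vartheta(x))\le0$ for all $i$. If $x$ is critical at level α, the function is positive for $v\ne0$, so $\vartheta(x)=0$.

### 4.2. Step length

Fix $\eta,\theta\in(0,1)$. The step $s(x)$ is the first of the numbers $s=1,\eta,\eta^2,\dots$ that satisfies the Armijo rule [7, (4.16)]:
$$
f(x+s\vartheta(x))-f(x)\le\theta s\,h_i(x,\vartheta(x))\quad\text{for all } i\text{ and } f\in\{f_i^L,f_i^R\}.\tag{4.2}
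$$

**Lemma 4.1.** *For every $\bar x\in\mathbb R^m$ and $\epsilon>0$ there is $\delta>0$ such that*
$$
f(x+w)-f(x)\le h_i(x,w)+\epsilon\|w\|\tag{4.3}
$$
*whenever $\|x-\bar x\|\le\delta$, $\|w\|\le\delta$, $1\le i\le n$ and $f\in\{f_i^L,f_i^R\}$. In particular, each such $f$ is continuous.*

*Proof.* Choose $\delta$ so that every $a_{ij}$ and $b_{ij}$ varies by less than $\epsilon/m$ on the closed ball of radius $2\delta$ about $\bar x$. Move from $x$ to $x+w$ one coordinate at a time. The path stays in this ball. For a leg from $y$ to $y+w_je_j$ with $w_j\neq0$, put
$$
M_j=\max\{a_{ij}(x)w_j,\ b_{ij}(x)w_j\}+\frac{\epsilon}{m}|w_j|,\qquad g(t)=f(y+tw_je_j)-M_jt .
$$
By (3.2) and the choice of $\delta$, the function $g$ is continuous on $[0,1]$ and its upper right derivative is negative on $[0,1)$. Its minimum is therefore attained at $t=1$. Thus $g(1)\le g(0)$, which says that $f$ increases by at most $M_j$ along the leg. Summing over the legs gives (4.3).

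For continuity at $\bar x$, apply (4.3) to the pairs $(\bar x,w)$ and $(\bar x+w,-w)$, and let $w\to0$. □

**Proposition 4.2.** *Suppose that $\bar x$ is not critical at level α. There are $\delta,c>0$ such that, whenever $\|x-\bar x\|\le\delta$, the step $s(x)$ exists and*
$$
f\bigl(x+s(x)\vartheta(x)\bigr)\le f(x)-c\quad\text{for all } i\text{ and } f\in\{f_i^L,f_i^R\}.
$$

*Proof.* Choose a unit vector $u$ and $\kappa>0$ with $h_i(\bar x,u)<-\kappa$ for all $i$. Take $\delta$ from Lemma 4.1 with $\epsilon=(1-\theta)\kappa$, small enough that also $h_i(x,u)\le-\kappa$ for all $i$ when $\|x-\bar x\|\le\delta$. Fix such an $x$ and put $v=\vartheta(x)$.

Comparing $v$ with $\kappa u$ in (4.1) gives $h_i(x,v)+\frac12\|v\|^2\le-\kappa^2+\frac12\kappa^2$. Hence, for every $i$,
$$
-h_i(x,v)\ \ge\ \tfrac12\bigl(\kappa^2+\|v\|^2\bigr)\ \ge\ \kappa\|v\|.\tag{4.4}
$$
Every $s>0$ with $s\|v\|\le\delta$ now satisfies (4.2), because (4.3) and (4.4) give
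$$
f(x+sv)-f(x)\le s\,h_i(x,v)+(1-\theta)s\kappa\|v\|\le\theta s\,h_i(x,v).
$$
So $s(x)$ exists. Either $s(x)=1$, or the trial step $s(x)/\eta$ was rejected and $s(x)\|v\|>\eta\delta$. By (4.2) and (4.4), $f$ decreases by at least $\theta\kappa^2/2$ in the first case and by at least $\theta\kappa\eta\delta$ in the second. Let $c$ be the smaller of these two numbers. □

**Algorithm 1** (Steepest descent method [7]). Choose $x^0\in\mathbb R^m$. For $q=0,1,2,\dots$:

1. Compute $\vartheta(x^q)$ from (4.1).
2. Compute $s(x^q)$ from (4.2).
3. Set $x^{q+1}=x^q+s(x^q)\vartheta(x^q)$.

Step 2 terminates at a noncritical point by Proposition 4.2 with $\bar x=x^q$. At a critical point the direction is zero and $s=1$ is accepted. The tolerance and the iteration limit used in [7] only truncate this sequence. As in [7, Section 5.1], the convergence theorem concerns the infinite sequence.

## 5. Convergence analysis

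**Theorem 5.1.** ([7, Theorem 5.1]) *Let $\tilde{\mathcal H}_1,\dots,\tilde{\mathcal H}_n$ be gH-continuously differentiable, and fix $\alpha\in[0,1]$ and $\eta,\theta\in(0,1)$. Every accumulation point of the sequence $\{x^q\}$ of Algorithm 1 is critical at level α, and hence Pareto critical for (3.1). If the set*
$$
P_0=\{x\in\mathbb R^m:\ \tilde{\mathcal H}_i^\alpha(x)\preceq\tilde{\mathcal H}_i^\alpha(x^0),\ i=1,\dots,n\}
$$
*is bounded, then $\{x^q\}$ is bounded and has an accumulation point.*

*Proof.* The right side of (4.2) is nonpositive, so no iteration increases any $f_i^L$ or $f_i^R$. Thus $\{x^q\}\subset P_0$, and the last assertion follows from the Bolzano–Weierstrass theorem.

Suppose that an accumulation point $\bar x$ is not critical at level α. Then infinitely many iterates lie in the closed ball given by Proposition 4.2, and the step from each of them lowers $f_1^L$ by at least $c$. Hence $f_1^L(x^q)\to-\infty$. This is impossible, because the continuous function $f_1^L$ is bounded below on that ball. So $\bar x$ is critical at level α, and Remark 3.2 completes the proof. □

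## 6. Discussion

### 6.1. Comparison with earlier proofs

The table compares our argument with that of [7] and with the proof for real objectives in [1]. We know the interval version [5] only through the accounts in [4, 6, 7], so we do not include it.

| Ingredient | [7] | [1] | Here |
|---|---|---|---|
| Convexity of the subproblem | Lemma 4.4 | Lemma 3 | not used |
| Upper bound on the directions | Theorem 4.9(iv) | proof of Lemma 9 | not used |
| Continuity of the value or solution of the subproblem | Theorem 4.9(v) | Lemma 9 | not used |
| Separate proof that the line search terminates | Theorem 4.10 | Proposition 8 | not needed |
| Subsequences of directions or step sizes | used | used | not used |
| Limit of rejected Armijo inequalities | used | used | not used |

The usual verification of Polak's condition also bounds the directions, in order to bound the step sizes from below. Inequality (4.4) makes this unnecessary: a long direction may force a small step size, but it predicts a proportionally large decrease.

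### 6.2. The first-order estimate

Lemma 4.1 replaces [7, Lemma 2.9], which is quoted there without proof and identifies the gH-directional derivative with $\nabla_{gH}\tilde{\mathcal H}^T\odot v$. That identity does not follow from continuity of the partial gH-derivatives.

For instance, the first objective of [7, Example 3.5] has the 0-cut $[x_1^2+2x_2^2,\ 3x_1^2+4x_2^2]$. At $(1,1)$, its derivative in the direction $(1,-1)$ is $[-2,-2]$, whereas the product is $[2,6]\oplus[-8,-4]=[-6,2]$. Inequality (4.3) does hold for this objective, so Theorem 5.1 applies to it.

### 6.3. The strict order

The symbol $\prec$ is not defined in [7]. Definition 2.1 gives the meaning used in the proof of [7, Theorem 4.9(iii)]. A weaker meaning, "$\preceq$ and $\neq$", also occurs in the literature [4, 6], but with it the theorem would be false.

To see this, take $m=n=1$, $\theta\le3/4$, and an objective all of whose cuts equal $[x^2/4,\ x^2/4+e^x]$. For $x>0$ we have $\vartheta(x)=-x/2$, and $s=1$ is accepted. From $x^0=1$ we obtain $x^q=2^{-q}\to0$. At $0$ the gH-derivative is $[0,1]$, and its product with $v=-1$ is $[-1,0]$, which precedes $[0,0]$ in the weaker sense.

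## 7. Conclusion

For objectives with continuous partial gH-derivatives, the convergence theorem of [7] follows from the first-order estimate (4.3) and the comparison (4.4). Together they show that the method is well defined and that its iterates, at a fixed α-level, can accumulate only at Pareto critical points.
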